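# How Much Can Shared Samples Help Doubly Stochastic Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a finite sum of expectations is minimized with doubly stochastic gradients, the components of a minibatch often share their Monte Carlo samples. Existing analyses count the resulting correlation as a cost. We determine what it is worth to an algorithm that chooses which components share a sample. Let $s^2$ be the Monte Carlo variance of the full-batch gradient at the optimum, and let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the centered, normalized covariance matrix of the components. On strongly convex problems, the leading term in the complexity of known variance-reduced methods is proportional to $s^2+\sum_j\lambda_j$. We replace it by $s^2+\sum_j\min(\lambda_j,s^2)$, using a method that learns its minibatches from gradient evaluations. For every spectrum, this is optimal up to an absolute constant. For well-conditioned problems of bounded kurtosis, we also find the minimax complexity at finite accuracy, up to logarithms. In variational inference with $n$ datapoints, the leading term improves by a factor of order $n$.

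## 1 Introduction

Variational inference, generative modeling and learning with perturbed weights all lead to the problem

$$\min_{x\in\mathcal X}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\eta\sim\varphi}f_i(x;\eta).$$

Doubly stochastic gradient descent (doubly SGD) estimates $\nabla F$ from $b$ components and $m$ samples of $\eta$. Kim, Ko, Ma and Gardner (2024) analyzed the common case in which the components share the samples. They bound all pairwise correlations by one number $\rho\in[0,1]$, and their variance bound increases with $\rho$. This agrees with the practice of removing shared noise when it is affordable to do so (Kingma et al., 2015).

The noise from subsampling components is well understood. Reshuffling makes it a lower-order term (Kim et al., 2024), and variance reduction eliminates it (Bietti & Mairal, 2017; Zheng & Kwok, 2018; Kulunchakov & Mairal, 2020). The Monte Carlo noise remains. To reach mean squared error $\epsilon$ on a $\mu$-strongly convex objective, the variance-reduced methods spend $O(\sigma^2/(\mu^2\epsilon))$ gradient evaluations on it, where $\sigma^2$ is the average variance of one component.

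However, sharing also allows the noise of one component to cancel that of another. This suggests a question: **if an algorithm may decide which components share each sample, what replaces $\sigma^2$?**

> **Technical Contributions**
>
> - **Theorem 2:** The coefficient $\sigma^2=s^2+\sum_j\lambda_j$ can be replaced by
> $$V=s^2+\sum_j\min(\lambda_j,s^2).$$
> This needs only strong convexity, expected smoothness and finite variance at the optimum. The covariance matrix is not given to the algorithm.
> - **Theorem 3:** For every $s$ and every spectrum, $\Omega(V/(\mu^2\epsilon))$ evaluations are necessary, however samples are shared or reused.
> - **Theorem 4:** Exploiting $r$ large eigenvalues requires about $nr$ evaluations first. This yields the minimax complexity at finite accuracy (Corollary 2).

> **Practical Insights**
>
> - **How many components should share a sample?** About one more than the number of eigenvalues above $s^2$, up to a constant factor.
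> - **The choice of components matters.** With uniform minibatches, no choice of $b$ and $m$ improves on $\min(\sigma^2,ns^2)$. This can be $n/2$ times larger than $V$.

## 2 Preliminaries

**Notation.** A bar denotes an average over $i=1,\dots,n$, where $n\ge2$. The all-ones vector is $\mathbf 1$, and $P_W$ is the orthogonal projector onto a subspace $W$. For $h\in L^2(\varphi;\mathbb R^d)$ we write $\|h\|_\varphi^2=\mathbb E\|h(\eta)\|^2$. The letters $c,C$ without arguments or indices denote absolute positive constants.

| Symbol | Description | Section |
|---|---|---|
| $g_i(x;\eta)$ | Unbiased estimator of $\nabla f_i(x)$ | 2.1 |
| $D(x)$ | Bregman divergence from the optimum | 2.2 |
| $\xi_i$ | Noise of $g_i$ at the optimum | 2.3 |
| $\sigma^2,\ s^2$ | Average and full-batch variance | 2.3 |
| $\lambda_j,\ V$ | Noise spectrum and clipped variance | 2.3 |

### 2.1 Doubly Stochastic Oracles

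Let $\eta_1,\eta_2,\dots$ be independent samples from $\varphi$. An algorithm repeatedly chooses a component $i$, a point $x$ and a sample label $j$, and receives $g_i(x;\eta_j)$. Each such *evaluation* costs one unit. The choices may be randomized and adaptive, and any label may be reused. The algorithm sees the samples only through the gradients. It is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat x-x_*\|^2\le\epsilon$, where $x_*$ minimizes $F$ over $\mathcal X$.

### 2.2 Technical Assumptions

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and put $D(x)=F(x)-F(x_*)-\langle\nabla F(x_*),x-x_*\rangle$.

**Assumption 1.** $F$ is $\mu$-strongly convex, each $g_i(x_*;\cdot)$ has finite variance, and for some $\mathcal L\ge\mu$ and all $x\in\mathcal X$,

$$\frac1n\sum_i\|g_i(x;\cdot)-g_i(x_*;\cdot)\|_\varphi^2\le2\mathcal L D(x).$$

We write $\kappa=\mathcal L/\mu$. The inequality holds with $\mathcal L=L_{\max}+\mathcal L_{\max}$ if the components are convex and $L_{\max}$-smooth and satisfy the expected residual condition $(\mathrm A^{\rm CVX})$ of Kim et al. with constant $\mathcal L_{\max}$.

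### 2.3 The Noise Spectrum

Define

$$\xi_i=g_i(x_*;\cdot)-\nabla f_i(x_*),\qquad \tilde\xi_i=\xi_i-\bar\xi,\qquad s^2=\|\bar\xi\|_\varphi^2 .$$

We assume $s>0$. The *noise spectrum* $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ consists of the eigenvalues, on $\mathbf 1^\perp$, of the matrix with entries $\frac1n\langle\tilde\xi_i,\tilde\xi_{i'}\rangle_\varphi$. Taking its trace gives

$$\sigma^2:=\frac1n\sum_i\|\xi_i\|_\varphi^2=s^2+\sum_j\lambda_j .$$

The *clipped variance* is

$$V:=s^2+\sum_j\min(\lambda_j,s^2)=\min_{0\le r<n}\Big\{(r+1)s^2+\sum_{j>r}\lambda_j\Big\}. \tag{1}$$

The minimum is attained at $r_*=\#\{j:\lambda_j>s^2\}$.

**What do uniform minibatches achieve?** Suppose $b$ components, drawn without replacement, share $m$ samples. The Monte Carlo part of the variance at $x_*$ is $\frac1m\big(s^2+\frac{n-b}{b(n-1)}\sum_j\lambda_j\big)$. Its product with the cost $bm$ is affine in $b$, so the best product is

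$$\min(\sigma^2,ns^2)=s^2+\min\Big(\sum_j\lambda_j,\ \sum_j s^2\Big). \tag{2}$$

In (1), the minimum has moved inside the sum.

## 3 Main Results

### 3.1 Balanced Minibatches

We represent a minibatch by its weight vector $w\in\mathbb R^n$. Its *size* is the number of nonzero weights.

**Definition 1.** Let $U\subseteq\mathbb R^n$ be a $k$-dimensional subspace containing $\mathbf 1$. A random minibatch $w$ is *balanced on $U$* if $z=w-\mathbf 1/n$ satisfies

$$\mathbb Ez=0,\qquad \mathbb E zz^\top\preceq\frac{2}{nk}P_{U^\perp}.$$

For fixed vectors $a_1,\dots,a_n$ in a Hilbert space, with Gram matrix $\Gamma$, this gives

$$\mathbb E\Big\|\sum_i z_ia_i\Big\|^2\le\frac2{nk}\operatorname{tr}(P_{U^\perp}\Gamma)\le\frac2{nk}\sum_i\|a_i\|^2. \tag{3}$$

In particular, $\sum_iz_i=0$ almost surely.

**Lemma 1.** For every such $U$:

1. There is a balanced minibatch with nonnegative weights and size at most $3k$.
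2. There is a balanced minibatch with signed weights and size $O(k\log 3k)$ that can be drawn in $O(k^3\log3k)$ operations after preprocessing $U$.

Both parts use known sampling techniques. Appendix A.1 gives credits and proofs.

**Theorem 1 (variance bound).** Let $U$ be spanned by $\mathbf 1$ and eigenvectors for $\lambda_1,\dots,\lambda_r$. Let $w$ be balanced on $U$ and independent of $\eta$. Then

$$\operatorname{tr}\mathbb V\Big[\sum_iw_ig_i(x_*;\eta)\Big]\le s^2+\frac{2}{r+1}\Big(\sum_{j>r}\lambda_j+\tau^2\Big),$$

where $\tau^2=\frac1n\sum_i\|\nabla f_i(x_*)-\nabla F(x_*)\|^2$.

*Proof.* The estimation error is

$$\bar\xi(\eta)+\sum_iz_i\tilde\xi_i(\eta)+\sum_iz_i\big(\nabla f_i(x_*)-\nabla F(x_*)\big).$$

The three terms are uncorrelated because $z$ and the noise are independent and centered. Apply (3) to the last two. ∎

At $r=r_*$, size times variance is therefore at most $6(V+\tau^2)$.

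**Remark 1.** The gain comes from structure that an upper bound $\rho$ on correlations does not record. If all components have the same variance and all pairs have the same correlation $\rho\ge0$, then $\lambda_j=(1-\rho)\sigma^2/n\le s^2$, so $V=\sigma^2$. In contrast, if $\lambda_1=ns^2$ is the only nonzero eigenvalue, then $V=2s^2$ while (2) equals $ns^2$.

### 3.2 Learning Which Components Should Share

Theorem 1 uses the eigenvectors of an unknown covariance matrix at an unknown point, and it leaves the term $\tau^2$. The following method deals with both issues.

#### 3.2.1 Algorithm

**Balanced doubly SGD** has a rank parameter $r$ and a pilot size $M\ge1$. Put $k=r+1$. A stage with input $y$ and stepsize $\gamma$ consists of four steps, all using fresh samples.

1. **Pilot.** Draw $\eta'_l,\eta''_l$ for $l\le M$. For every $i$, form
$$a_i=(2M)^{-1/2}\big(g_i(y;\eta'_l)-g_i(y;\eta''_l)\big)_{l\le M}\in\mathbb R^{Md}.$$
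Let $U$ be spanned by $\mathbf 1$ and $r$ leading eigenvectors, in $\mathbf 1^\perp$, of the Gram matrix of the vectors $a_i-\bar a$.
2. **Anchor.** Draw one sample $\eta^\circ$ and evaluate $g_i(y;\eta^\circ)$ for every $i$.
3. **Descent.** Set $x_0=y$ and $T=\lceil16/(\mu\gamma)\rceil$. For each $t<T$, draw a sample $\eta_t$ and a new minibatch $w$ from Lemma 1(1). With $\Pi_{\mathcal X}$ the projection onto $\mathcal X$, set
$$v_t=\sum_iw_i\big(g_i(x_t;\eta_t)-g_i(y;\eta^\circ)\big)+\bar g(y;\eta^\circ),\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\gamma v_t).$$
4. **Output** $y^+=\frac1T\sum_{t<T}x_t$, which is the input of the next stage.

The anchor is the one used in SVRG (Johnson & Zhang, 2013). Because all components share $\eta^\circ$, the minibatch cancels the noise in the anchor as well.

#### 3.2.2 Proof Sketch

Fix a subspace $\mathcal H\subset L^2(\varphi;\mathbb R^d)$ of centered functions, of dimension at most $r$. It is used only in the analysis. Define

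$$\nu^2=\frac1n\sum_i\operatorname{dist}_\varphi(\tilde\xi_i,\mathcal H)^2,\qquad \mathcal Sh=(2M)^{-1/2}\big(h(\eta'_l)-h(\eta''_l)\big)_{l\le M},$$

$$\delta=\mathbb P\big(\|\mathcal Sh\|^2<\tfrac12\|h\|_\varphi^2\text{ for some }h\in\mathcal H\big).$$

By the singular value decomposition, the best $\mathcal H$ has $\nu^2=\sum_{j>r}\lambda_j$. We call it the *principal subspace*.

The pilot does not have to estimate the covariance matrix accurately. It only has to avoid underestimating any direction of $\mathcal H$. Everything else, including the error from running the pilot at $y$ instead of $x_*$, is controlled by the second inequality in (3).

**Lemma 2.** In a stage with input $y$, averaging over the pilot and the minibatch,

$$\mathbb E\Big\|\sum_iz_i\xi_i\Big\|_\varphi^2\le\frac{34\nu^2+2\delta\sigma^2+64\mathcal LD(y)}{k}.$$

The term $D(y)$ is absorbed by the contraction of the stage. The full proofs are in Appendices A.2 and A.3.

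#### 3.2.3 Complexity Analysis

**Theorem 2.** Let Assumption 1 hold. Let $\widehat V\ge ks^2+\nu^2+\delta\sigma^2$, let $D_0\ge D(y_0)$ for the starting point $y_0$, and let $\epsilon\le D_0/\mu$. Run $J=\lceil\log_2(2D_0/(\mu\epsilon))\rceil$ stages with stepsizes

$$\gamma_j=\min\Big\{\frac1{2176\mathcal L},\ \frac{k\,2^{-j}D_0}{272\widehat V}\Big\},\qquad j=1,\dots,J.$$

The output is $\epsilon$-accurate, and the number of evaluations is at most

$$C\Big((nM+k\kappa)J+\frac{\widehat V}{\mu^2\epsilon}\Big).$$

We say that a subspace has *kurtosis at most $K$* if $\mathbb E\|h(\eta)\|^4\le K\|h\|_\varphi^4$ for all its elements.

**Lemma 3.** For every $\mathcal H$, we have $\delta\to0$ as $M\to\infty$. If $\mathcal H$ has kurtosis at most $K$, then $M\ge CK(r+\log(2/\delta_0))$ ensures $\delta\le\delta_0$.

Now take $r=r_*$, the principal subspace, and $M$ large enough that $\delta\sigma^2\le V$.

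**Corollary 1.** Under Assumption 1 alone, there is an $M$ independent of $\epsilon$ for which

$$O\Big(\big(nM+(r_*+1)\kappa\big)\log\frac{2D_0}{\mu\epsilon}+\frac{V}{\mu^2\epsilon}\Big)$$

evaluations suffice. If the principal subspace has kurtosis at most $K$, one can take $M=O\big(K(r_*+\log(2\sigma^2/V))\big)$.

**Remark 2.** For $r=0$ and $r=n-1$, the subspace $U$ is known and the pilot can be skipped. These cases recover the coefficients $\sigma^2$ and $ns^2$. The cheaper sampler of Lemma 1(2) can be used throughout, at the price of a factor $O(\log3k)$ in evaluations.

### 3.3 Lower Bounds

Both lower bounds use *Gaussian problems* on $\mathcal X=\mathbb R$:

$$g_i(x;\eta)=\mu(x-\theta_i)+\langle v_i,\eta\rangle,\qquad \eta\text{ standard Gaussian}. \tag{4}$$

These have $x_*=\bar\theta$, $\kappa=1$ and kurtosis $3$.

**Theorem 3.** Let $s>0$ and $\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ be arbitrary. There are vectors $v_i$ with exactly this full-batch variance and spectrum such that the following holds for every $\epsilon>0$. An algorithm that is $\epsilon$-accurate on both problems $\theta_1=\dots=\theta_n=\pm2\sqrt\epsilon$, using at most $N$ evaluations, has

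$$N>\frac{V}{48\mu^2\epsilon}.$$

This holds even if the algorithm knows the $v_i$.

See Appendix A.4 for the proof. The next result shows that a cost like that of the pilot is unavoidable.

**Theorem 4.** Let $1\le r<n$ and $\lambda,s>0$. Consider all Gaussian problems with $x_*^2\le3200n\epsilon$, full-batch variance at most $s^2$, and at most $r$ nonzero eigenvalues, each at most $\lambda$. An algorithm that is $\epsilon$-accurate on all of them, using at most $N$ evaluations, has $N\ge n$ and

$$N\ge c\min\Big\{\frac{r\lambda}{\mu^2\epsilon},\ \frac{ns^2}{\mu^2\epsilon},\ \frac{nr}{\log n}\Big\}.$$

See Appendix A.5 for the proof. Together, the three theorems determine the complexity at finite accuracy.

**Corollary 2.** Fix constants $\kappa\ge1$ and $K\ge3$, and let $D_0\ge1600n\mu\epsilon$. Consider the problems satisfying Assumption 1 with $D(y_0)\le D_0$, whose noise functions span a subspace of kurtosis at most $K$, and whose full-batch variance and spectrum are bounded termwise by $s^2$ and $(\lambda_j)$. Up to factors polylogarithmic in $n$, $\sigma/s$ and $D_0/(\mu\epsilon)$, their minimax complexity is

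$$n+\frac1{\mu^2\epsilon}\min\Big\{ns^2,\ \ s^2+\sum_j\min\big(\lambda_j,\ s^2+n\mu^2\epsilon\big)\Big\}. \tag{5}$$

See Appendix A.6 for the proof.

**Remark 3.** The inner minimum in (5) compares two ways of treating an eigenvalue. Averaging it away costs $\lambda_j/(\mu^2\epsilon)$ evaluations. Cancelling it costs one pass over the data, plus one extra component for each of the $s^2/(\mu^2\epsilon)$ samples.

## 4 A Worked Example

**Setup.** Let $n=1024$, and let $\chi_1,\dots,\chi_8$ be columns of a Hadamard matrix that are orthogonal to $\mathbf 1$. For independent standard Gaussians $\eta^{(0)},\dots,\eta^{(8)}$, set

$$\xi_i=\eta^{(0)}+\sqrt{128}\sum_{j=1}^8\chi_j(i)\,\eta^{(j)}.$$

Then $s^2=1$, $\lambda_1=\dots=\lambda_8=128$ and $V=9$.

**Results.** The product of cost and Monte Carlo variance is $1025$ for independent samples. For uniform minibatches with shared samples, it lies between $1024$ and $1025$ for all $b$ and $m$. A minibatch balanced on $\operatorname{span}(\mathbf 1,\chi_1,\dots,\chi_8)$ has Monte Carlo variance exactly $1$ and size at most $27$.

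## 5 Discussions

### 5.1 Applications

Appendix B treats Gaussian variational inference with the reparameterization gradient. The gradient of datapoint $i$ with respect to the scale matrix contains the term $\nabla\ell_i(a)\eta^\top$, where $\ell_i$ is its loss and $a$ is the variational mean. These terms are large individually, nearly cancel in the full batch, and span a space whose dimension is that of the latent variable. With the other parameters fixed, $V=O(1/n)$, while $\min(\sigma^2,ns^2)$ stays bounded away from zero for heterogeneous data.

Taylor control variates reduce this kind of noise by using the form of the estimator (Miller et al., 2017; Wang et al., 2024). Balanced doubly SGD finds the cancellation from gradient values alone.

### 5.2 Related Works

The closest complexity results are those cited in Section 1. Kulunchakov and Mairal (2020) also accelerate the logarithmic term, which we do not attempt. Recent sharp analyses of reshuffling (Liu, 2026) concern subsampling noise. The instance-optimal bounds of Jiang and Pananjady (2026) concern a single expectation, where there is no choice of how to share samples.

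Stratified, determinantal and herding-based sampling (Zhao & Zhang, 2014; Bardenet et al., 2021; Lu et al., 2022) aim to balance the gradients $\nabla f_i$. We balance the noise functions $\xi_i$, which is useful only when samples are shared.

In simulation, multilevel best linear unbiased estimators (Schaden & Ullmann, 2020) optimize which models receive common inputs, for a given covariance and among linear estimators. This is the closest precedent for our question. Reduced-basis control variates (Boyaval & Lelièvre, 2010) exploit low-dimensional families of random variables, and the cost $nr$ has a counterpart in adaptive matrix completion (Krishnamurthy & Singh, 2013). Spectral tails like the one in Theorem 1 are familiar from sampling recovery and quadrature (Krieg & Ullrich, 2021; Hinrichs et al., 2022). To our knowledge, the complexity law (1), its attainment with an unknown covariance, and the characterization (5) are new.

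### 5.3 Conclusions

Optimal sharing clips each eigenvalue of the noise at the full-batch variance.

The optimality is in the worst case for a given spectrum, and particular eigenvectors may allow further gains. Our method takes $r$, $M$ and $\widehat V$ as inputs. We count gradient evaluations rather than arithmetic. Methods that exploit regularity in $\eta$, such as quasi-Monte Carlo, lie outside our oracle model.

**Practical Recommendations.** Before removing shared noise, compare the leading eigenvalues of a pilot covariance matrix with the full-batch variance. If a few eigenvalues carry most of the variance and greatly exceed $s^2$, it pays at high accuracy to keep the samples shared and balance the minibatches.

## Appendix A: Proofs

### A.1 Balanced Minibatches (Lemma 1)

**Part 1.** We run the cube method (Deville & Tillé, 2004) with the sub-isotropic steps of Bansal and Garg (2017) and Bansal (2019).

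Start from $p=(k/n)\mathbf 1$. Let $A=\{i:0<p_i<1\}$, and stop if $|A|<2k$. Otherwise, the space $W$ of vectors supported on $A$ and orthogonal to $U$ has dimension at least $|A|/2$.

We claim that some $X\succeq0$ with trace one and range in $W$ satisfies $X\preceq2\operatorname{diag}X$. If not, the minimax theorem gives a matrix $Y\succeq0$ on $\mathbb R^A$ with

$$u^\top Yu>2u^\top(\operatorname{diag}Y)u\qquad\text{for all nonzero }u\in W.$$

By compactness, this remains true with $Y_0=\operatorname{diag}Y+tI$ in place of $\operatorname{diag}Y$, for small $t>0$. The positive semidefinite matrix $Y_0^{-1/2}YY_0^{-1/2}$ then has at least $|A|/2$ eigenvalues above $2$. Its trace is at most $|A|$, a contradiction.

Write $X=\sum_lu_lu_l^\top$ with nonzero $u_l\in W$. Let $\alpha_l,\beta_l>0$ be maximal such that $p+\alpha_lu_l$ and $p-\beta_lu_l$ lie in $[0,1]^n$. Choose $l$ with probability proportional to $1/(\alpha_l\beta_l)$. Move to the first point with probability $\beta_l/(\alpha_l+\beta_l)$, and otherwise to the second.

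This increment has mean zero and covariance proportional to $X$. It removes an index from $A$, so the process stops within $n$ steps. Summing the covariances of the martingale increments, the final vector satisfies

$$\operatorname{Cov}(p)\preceq2\operatorname{diag}\operatorname{Cov}(p)\preceq\frac{2k}nI,$$

because $\operatorname{Var}p_i\le\mathbb Ep_i=k/n$. All increments are orthogonal to $U$, so $I$ can be replaced by $P_{U^\perp}$, and $\sum_ip_i=k$. Thus $p$ has at most $k$ entries equal to one and fewer than $2k$ fractional entries. Take $w=p/k$.

**Part 2.** We combine a uniform minibatch with leverage-score regression (see Cohen & Migliorati, 2017).

Let $Q\in\mathbb R^{n\times k}$ have orthonormal columns spanning $U$, with rows $q_i^\top$, and put $\pi_i=\|q_i\|^2/k$. Draw $k'=\lceil8k\log3k\rceil$ independent indices $i_l$ from $\pi$, and set

$$G=\frac1{k'}\sum_l\frac{q_{i_l}q_{i_l}^\top}{\pi_{i_l}}.$$

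The summands are positive semidefinite with norm $k/k'$, and $\mathbb EG=I$. The matrix Chernoff bound (Tropp, 2012) gives $\mathbb P(\lambda_{\min}(G)\le\frac12)\le ke^{-k'/(8k)}\le\frac13$. Redraw until $G\succeq I/2$, and define the linear map

$$Ra=QG^{-1}\cdot\frac1{k'}\sum_l\frac{q_{i_l}a_{i_l}}{\pi_{i_l}}.$$

It maps into $U$ and fixes $U$ pointwise. For $a\perp U$, the last factor has mean zero and second moment $(k/k')\|a\|^2$ before conditioning. Hence $\mathbb E\|Ra\|^2\le8(k/k')\|a\|^2\le\|a\|^2$.

Let $p$ be the empirical distribution of $k$ further independent uniform indices, and put $w=p-R^\top(p-\mathbf 1/n)$. Its size is at most $k+k'$. The vector $z=(I-R)^\top(p-\mathbf 1/n)$ is centered, and for every $a$,

$$\mathbb E\langle z,a\rangle^2\le\frac1{nk}\mathbb E\|(I-R)a\|^2\le\frac2{nk}\|P_{U^\perp}a\|^2.$$

Forming and inverting $G$ dominates the expected cost. ∎

### A.2 The Pilot (Lemmas 2 and 3)

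Write $\Delta_i^x=g_i(x;\cdot)-g_i(x_*;\cdot)$.

**Proof of Lemma 2.** Decompose $\tilde\xi_i=h_i+e_i$ with $h_i\in\mathcal H$ and $e_i\perp\mathcal H$. Since $\mathcal S$ is linear and vanishes on constants,

$$a_i-\bar a=\mathcal Sh_i+b_i,\qquad b_i=\mathcal S\big(e_i+\Delta_i^y-\bar\Delta^y\big).$$

Put $B=\frac1n\sum_i\|b_i\|^2$. We have $\mathbb E\|\mathcal Sh\|^2\le\|h\|_\varphi^2$ for every $h$, so Assumption 1 gives

$$\mathbb EB\le2\nu^2+4\mathcal LD(y).$$

Condition on the pilot, and let $\Gamma$ be the Gram matrix of the $a_i-\bar a$. The matrix with rows $\mathcal Sh_i$ has rank at most $r$. By the Eckart–Young theorem and the choice of $U$, it follows that $\operatorname{tr}(P_{U^\perp}\Gamma)\le nB$. The two inequalities in (3) now give

$$\mathbb E_z\Big\|\sum_iz_i(a_i-\bar a)\Big\|^2\le\frac{2B}k,\qquad\mathbb E_z\Big\|\sum_iz_ib_i\Big\|^2\le\frac{2B}k.$$

Therefore $\mathbb E_z\|\mathcal S\sum_iz_ih_i\|^2\le8B/k$.

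Outside the event defining $\delta$, this implies $\mathbb E_z\|\sum_iz_ih_i\|_\varphi^2\le16B/k$. On that event, (3) bounds the same quantity by $2\sigma^2/k$. In both cases, $\mathbb E_z\|\sum_iz_ie_i\|_\varphi^2\le2\nu^2/k$.

Finally, $\sum_iz_i\xi_i$ is the orthogonal sum of $\sum_iz_ih_i$ and $\sum_iz_ie_i$. Averaging over the pilot gives the bound $(16\,\mathbb EB+2\delta\sigma^2+2\nu^2)/k$, which proves the lemma. ∎

**Proof of Lemma 3.** In an orthonormal basis of $\mathcal H$, the quadratic form $\|\mathcal Sh\|^2$ is an average of $M$ i.i.d. positive semidefinite matrices with mean $I$. The law of large numbers gives the first claim.

For the second, we use the following consequence of Oliveira (2016, Theorem 3.1). Let $A_l$ be i.i.d. positive semidefinite matrices of order at most $r$, with mean $I$ and $\mathbb E(u^\top A_1u)^2\le K'\|u\|^4$ for all $u$. If $M\ge CK'(r+\log(2/\delta_0))$, then $\frac1M\sum_lA_l\succeq I/2$ with probability at least $1-\delta_0$.

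Here $K'=4K$ works, because $\mathbb E\big(\frac12\|h(\eta')-h(\eta'')\|^2\big)^2\le4\,\mathbb E\|h(\eta)\|^4$. ∎

### A.3 Complexity Analysis (Theorem 2)

Fix the input $y$ of a stage. Given the pilot, the anchor and the earlier iterations, $v_t$ has mean $\nabla F(x_t)$.

**Gradient noise.** We have

$$v_t-\nabla F(x_*)=\big[\bar\xi(\eta_t)+\bar\Delta^{x_t}(\eta_t)\big]+\sum_iz_i\big[\xi_i(\eta_t)-\xi_i(\eta^\circ)\big]+\sum_iz_i\big[\Delta_i^{x_t}(\eta_t)-\Delta_i^y(\eta^\circ)\big].$$

We bound the second moments of the three terms, averaging over all randomness in the stage.

- The first is at most $2s^2+4\mathcal L\,\mathbb ED(x_t)$, by Assumption 1.
- The second equals $2\,\mathbb E\|\sum_iz_i\xi_i\|_\varphi^2$, because $z$, $\eta_t$ and $\eta^\circ$ are independent.
- The third is at most $\frac8k\mathcal L(\mathbb ED(x_t)+D(y))$, by (3) and Assumption 1.

The first term is uncorrelated with the other two, since $z$ is conditionally centered. Applying $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ to those two, and then Lemma 2, gives

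$$\mathbb E\|v_t-\nabla F(x_*)\|^2\le20\mathcal L\,\mathbb ED(x_t)+272\mathcal LD(y)+\frac{136\widehat V}k. \tag{6}$$

**Per-stage recurrence.** Optimality gives $x_*=\Pi_{\mathcal X}(x_*-\gamma\nabla F(x_*))$. Convexity gives $\langle\nabla F(x)-\nabla F(x_*),x-x_*\rangle\ge D(x)$. Since the projection is nonexpansive,

$$\mathbb E\|x_{t+1}-x_*\|^2\le\mathbb E\|x_t-x_*\|^2-2\gamma\,\mathbb ED(x_t)+\gamma^2\,\mathbb E\|v_t-\nabla F(x_*)\|^2.$$

Insert (6), use $20\gamma\mathcal L\le1$, and sum over $t<T$. The function $D$ is convex and $\|y-x_*\|^2\le2D(y)/\mu$, so

$$\mathbb ED(y^+)\le\Big(\frac2{\mu\gamma T}+272\gamma\mathcal L\Big)D(y)+\frac{136\gamma\widehat V}k\le\frac{D(y)}4+\frac{136\gamma\widehat V}k.$$

In stage $j$, the last term is at most $2^{-j-1}D_0$. By induction, the output $y_j$ satisfies $\mathbb ED(y_j)\le2^{-j}D_0$. Hence $\mathbb E\|y_J-x_*\|^2\le2^{1-J}D_0/\mu\le\epsilon$.

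**Cost.** Stage $j$ uses at most

$$(2M+1)n+3k\Big\lceil\frac{16}{\mu\gamma_j}\Big\rceil\le C\Big(nM+k\kappa+\frac{2^j\widehat V}{\mu D_0}\Big)$$

evaluations. Sum over $j$ and use $2^J\le4D_0/(\mu\epsilon)$. ∎

### A.4 Optimality of the Clipped Variance (Theorem 3)

**Construction.** Start with the single block $\{1,\dots,n\}$, and repeatedly split a largest block as evenly as possible. This gives nested partitions with $k=1,\dots,n$ blocks. Each new block has at least a third of the size of its parent, and that parent is at least as large as every block present afterwards. Thus every block of the $k$th partition has size at most $3n/k$.

Let $P_k$ project onto the vectors that are constant on these blocks, and set

$$\Sigma=n\Big(s^2P_1+\sum_{k=2}^n\lambda_{k-1}(P_k-P_{k-1})\Big).$$

Let $v_i$ be the $i$th row of $\Sigma^{1/2}$. The projectors $P_k-P_{k-1}$ have rank one and are orthogonal to each other and to $P_1$. The full-batch variance and spectrum are therefore as prescribed. The vector $h=\mathbf 1/(s\sqrt n)$ satisfies $\langle v_i,h\rangle=1$ for every $i$.

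**Information in one sample.** Put $t_1=s^2$, $t_k=\min(\lambda_{k-1},s^2)$ for $2\le k\le n$, and $t_{n+1}=0$. This sequence is nonincreasing and sums to $V$. Summation by parts gives

$$\Sigma\succeq n\sum_{k=1}^n(t_k-t_{k+1})P_k.$$

Let $u$ be supported on a nonempty set $S$. At most $|S|$ blocks of any partition meet $S$, so Cauchy–Schwarz gives

$$u^\top P_ku=\sum_{\text{blocks }B}\frac{(\sum_{i\in B}u_i)^2}{|B|}\ge\frac{k}{3n|S|}(\mathbf 1^\top u)^2.$$

Since $\sum_kk(t_k-t_{k+1})=V$, we obtain $u^\top\Sigma u\ge V(\mathbf 1^\top u)^2/(3|S|)$.

Let $h_S=\sum_{i\in S}u_iv_i$ be the projection of $h$ onto $\operatorname{span}\{v_i:i\in S\}$. Then $\|h_S\|^2=u^\top\Sigma u$, and also $\|h_S\|^2=\langle h_S,h\rangle=\mathbf 1^\top u$. Therefore

$$\|h_S\|^2\le3|S|/V. \tag{7}$$

**Adaptive queries.** Condition on the internal randomness of the algorithm. When all $\theta_i$ equal $\theta$, the answer to $(i,x,j)$ is $\mu x+\langle v_i,\eta_j-\mu\theta h\rangle$.

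Apply Gram–Schmidt to the successive vectors $v_i$ queried with label $j$. An answer is either determined by earlier answers, or reveals the coordinate of $\eta_j-\mu\theta h$ along one new unit vector $e$. Given the past, this coordinate has law $N(-\mu\theta\langle e,h\rangle,1)$.

Let $S_j$ be the final set of components queried with label $j$, so that $\sum_j|S_j|\le N$. By the chain rule and (7), the transcripts under $\theta=\pm a$ satisfy

$$\mathrm{KL}=2\mu^2a^2\,\mathbb E\sum_j\|h_{S_j}\|^2\le\frac{6\mu^2a^2N}V.$$

Take $a=2\sqrt\epsilon$. If $N\le V/(48\mu^2\epsilon)$, then $\mathrm{KL}\le\frac12$, and Pinsker's inequality bounds the total variation distance by $\frac12$. Since $(\hat x-a)^2+(\hat x+a)^2\ge2a^2$, the average of the two risks is at least $a^2/2=2\epsilon$. This contradicts $\epsilon$-accuracy. ∎

### A.5 The Cost of Learning the Correlations (Theorem 4)

Dividing the gradients by $\mu$ reduces the claim to $\mu=1$. We use Davidson and Szarek (2001, Theorem II.13): for an $a\times b$ standard Gaussian matrix with $a\ge b$, the extreme singular values satisfy

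$$\mathbb P\big(s_{\max}\ge\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad \mathbb P\big(s_{\min}\le\sqrt a-\sqrt b-t\big)\le e^{-t^2/2}. \tag{8}$$

Suppose, for a contradiction, that either $N<n$ or

$$n\le N\le\min\Big\{\frac{\min(r\lambda,ns^2)}{51200\,\epsilon},\ \frac{nr}{1000\log n}\Big\}. \tag{9}$$

**A random problem.** In (4), let $\eta\in\mathbb R^r$ and $v_i=u_0+u_i-\bar u$. Draw independently

$$u_0\sim N(0,\beta I_r),\qquad u_i\sim N(0,\alpha I_r),\qquad\theta_i\sim N(0,64n^2\epsilon),$$

where $\alpha=\lambda/50$ and $\beta=s^2/(50r)$.

There are at most $r$ nonzero eigenvalues. By (8) with $t=2\sqrt n$, the largest exceeds $\lambda$ with probability at most $e^{-2n}<0.02$. By Markov's inequality, each of the events $\|u_0\|^2>s^2$ and $\bar\theta^2>3200n\epsilon$ has probability at most $0.02$. The problem thus belongs to the stated class with probability at least $0.94$.

**Posterior variance.** Label the samples in order of first use. Condition on $\eta_1,\dots,\eta_N$ and on the internal randomness of the algorithm. Up to known shifts, the answers are then linear functionals of the Gaussian vector $(\theta,u)$, each selected using only earlier answers.

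Successive conditioning shows that the posterior of $\bar\theta$ is Gaussian. Its variance is the one it would have if the realized queries had been fixed in advance, namely the error of the best linear predictor. Write such a predictor as $\frac1n\sum_{i,j}c_{ij}(\theta_i-\langle v_i,\eta_j\rangle)$, where $c_{ij}=0$ unless $(i,j)$ was queried. With $\zeta_i=\sum_jc_{ij}\eta_j$, its error is

$$64\epsilon\sum_i\Big(1-\sum_jc_{ij}\Big)^2+\frac\alpha{n^2}\sum_i\|\zeta_i-\bar\zeta\|^2+\beta\|\bar\zeta\|^2. \tag{10}$$

We show that, with probability at least $0.99$ over the samples, (10) is at least $16\epsilon$ for every choice of queries and coefficients. If $N<n$, some component is never queried, and the first term suffices.

Now assume (9), and put $q=\lfloor2N/n\rfloor$. Then

$$N\le n^2,\qquad q\le\frac r{500\log n}\le\frac r{16},\qquad r\ge1000\log n.$$

Apply (8), with $t=\sqrt r/4$, to every set of $q$ samples. Except with probability $N^qe^{-r/32}\le e^{r/250-r/32}<0.01$,

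$$\Big\|\sum_jc_j\eta_j\Big\|^2\ge\frac r4\sum_jc_j^2\qquad\text{whenever at most }q\text{ of the }c_j\text{ are nonzero}. \tag{11}$$

If $\sum_jc_{ij}<\frac12$ for some $i$, the first term of (10) is at least $16\epsilon$. Otherwise, consider the components queried at most $q$ times, of which there are at least $n/2$. Each has $\sum_jc_{ij}^2\ge1/(4q)$, so (11) gives $\|\zeta_i\|^2\ge rn/(32N)$. The last two terms of (10) then sum to at least

$$\min\Big(\frac\alpha n,\beta\Big)\cdot\frac1n\sum_i\|\zeta_i\|^2\ge\frac{\min(r\lambda,ns^2)}{3200N}\ge16\epsilon.$$

**Conclusion.** A Gaussian of variance at least $16\epsilon$ gives probability less than $0.4$ to any interval of length $4\sqrt\epsilon$. With probability at least $0.6\cdot0.99-0.06>\frac12$, the problem is therefore in the class and $(\hat x-x_*)^2>4\epsilon$. Some fixed problem in the class has risk above $2\epsilon$, a contradiction. ∎

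### A.6 Minimax Complexity (Corollary 2)

Put $e=\mu^2\epsilon$.

**Upper bound.** Apply Theorem 2 and Lemma 3 with $r=\#\{j:\lambda_j>s^2+ne\}$, the principal subspace, and $\delta_0=s^2/\sigma^2$. Up to logarithms, the cost is

$$n(r+1)+\frac{(r+1)s^2+\sum_{j>r}\lambda_j}{e}=n+\frac{s^2+\sum_j\min(\lambda_j,s^2+ne)}e.$$

Alternatively, take $r=n-1$. Then $z=0$, so no pilot is needed and (6) holds with $\widehat V=ns^2$. The cost is $n+ns^2/e$ up to logarithms.

**Lower bound.** Let $Z=\sum_j\min(\lambda_j,ne)$. Expression (5) is at most

$$n+\frac Ve+\frac{\min(ns^2,Z)}e.$$

With $y_0=0$, the problems in Theorem 3 belong to the class, as do those in Theorem 4 with $\lambda=\lambda_r$. Theorem 3 gives $N\ge cV/e$. The argument for $N\ge n$ in Appendix A.5 also applies when $\lambda=0$.

If $Z>0$, then $\sum_{j<n}1/j\le1+\log n$ shows that some $r$ satisfies $r\min(\lambda_r,ne)\ge Z/(1+\log n)$. Theorem 4 for this $r$ gives $N\ge c\min(ns^2,Z)/(e\log^2n)$. ∎

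## Appendix B: Application to the Reparameterization Gradient

### B.1 Description

Let $\ell_1,\dots,\ell_n$ be twice continuously differentiable on $\mathbb R^p$, with $p<n$, $0\preceq\nabla^2\ell_i\preceq LI$ and $\nabla^2\bar\ell\succeq\mu I$. Gaussian variational inference for the density proportional to $\exp(-\sum_i\ell_i)$ has components

$$f_i(x)=\mathbb E\,\ell_i(a+A\eta)-\tfrac1n\log\det A,\qquad x=(a,A),\quad\eta\sim N(0,I_p).$$

Following Domke (2020), we keep the scale away from singularity: $\mathcal X$ requires $A$ to be lower triangular with $A_{jj}\ge(nL)^{-1/2}$. Let $\operatorname{tril}$ denote the lower triangular part, and put $\mathcal J(\eta)v=(v,\operatorname{tril}(v\eta^\top))$. The estimator $g_i$ is $\mathcal J(\eta)\nabla\ell_i(a+A\eta)$ plus the exact gradient of the log-determinant term.

### B.2 Theoretical Analysis

**Proposition 1.** Let $\omega^2=L^2p(p+3)/(n\mu)$. Assumption 1 holds with $\mathcal L=2L^2(p+4)/\mu$. There is a $p$-dimensional subspace $\mathcal H$ of kurtosis at most $3$ for which

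$$V\le(p+1)s^2+\nu^2\le(4p+5)\,\omega^2.$$

On the other hand,

$$ns^2\ge p\mu,\qquad\sigma\ge\Big(\frac1n\sum_i\|\nabla\ell_i(a_*)\|^2\Big)^{1/2}-\omega.$$

*Proof.* We have $\|\mathcal J(\eta)v\|^2\le(1+\|\eta\|^2)\|v\|^2$. As in Domke (2019), Gaussian moments give

$$\mathbb E(1+\|\eta\|^2)\|a+A\eta\|^2=(p+1)\|a\|^2+(p+3)\|A\|_F^2. \tag{12}$$

The identity $\mathbb E\|a+A\eta\|^2=\|x\|^2$ shows that $F$ is $\mu$-strongly convex. The log-determinant term has an $L$-Lipschitz gradient on $\mathcal X$. By (12), $\|\Delta_i^x\|_\varphi^2\le2L^2(p+4)\|x-x_*\|^2$, which gives Assumption 1.

**The optimum.** First minimize over all lower triangular $A$ with positive diagonal. Let $H=\mathbb E\nabla^2\bar\ell(a_*+A_*\eta)$. Stationarity and Gaussian integration by parts give

$$\mathbb E\nabla\bar\ell(a_*+A_*\eta)=0,\qquad\operatorname{tril}(HA_*)=\operatorname{diag}\big(1/(nA_{*,jj})\big).$$

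Thus $A_*^\top HA_*$ is symmetric and upper triangular with diagonal $1/n$, so it equals $I/n$. The singular values of $A_*$ therefore lie in $[(nL)^{-1/2},(n\mu)^{-1/2}]$. Its diagonal entries are its eigenvalues, so they lie in the same interval. Hence $x_*\in\mathcal X$ and $\|A_*\|_F^2\le p/(n\mu)$.

**The noise.** Let $h_v(\eta)=(0,\operatorname{tril}(v\eta^\top))$ and $\mathcal H=\{h_v:v\in\mathbb R^p\}$. These are centered Gaussian vectors, so the kurtosis is at most $3$. Also $\|v\|^2\le\|h_v\|_\varphi^2\le p\|v\|^2$.

By smoothness and (12), replacing $\nabla\ell_i(a_*+A_*\eta)$ by $\nabla\ell_i(a_*)$ changes $g_i(x_*;\cdot)$ by at most $\omega$ in $\|\cdot\|_\varphi$. Centering does not increase this distance, so

$$\|\xi_i-h_{\nabla\ell_i(a_*)}\|_\varphi\le\omega.$$

This gives $\nu\le\omega$ and the lower bound on $\sigma$. Stationarity and smoothness give $\|\nabla\bar\ell(a_*)\|\le L\|A_*\|_F$, so $\|h_{\nabla\bar\ell(a_*)}\|_\varphi\le\omega$ and $s\le2\omega$. The bound on $V$ follows from (1).

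Finally, apply Bessel's inequality to the first block of $\bar\xi$, using the coordinates of $\eta$ as the orthonormal system. This gives $s^2\ge\|HA_*\|_F^2=\operatorname{tr}(H)/n\ge p\mu/n$. ∎
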